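\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}

\title{\Large\bf Unbiased estimates representing expected order statistics:
a sharp sample size bound under a moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-4em}

\begin{abstract}
From $N$ i.i.d.\ observations one can estimate without bias the expected
order statistics of a sample of size $n\leq N$. Let $R_N$ be the largest $n$
for which these estimates are themselves the expected order statistics of
some distribution. For every non-degenerate parent with a finite absolute
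moment of some positive order, we show that
$R_N^2/N<\frac12\log N+9\log\log N$ with probability tending to one.
The leading term is best possible: we construct a bounded parent that attains
it along a subsequence of sample sizes, and a generic law on $[0,1]$ does the
same. Without a moment condition, $R_N$ can exceed any prescribed $o(N)$
sequence.
\end{abstract}

\section{Introduction}

Call $\beta_1\leq\cdots\leq\beta_n$ {\it expected order statistics} (EOS) if
$\beta_i=\E Y_{i:n}$, $1\leq i\leq n$, for an i.i.d.\ sample from some
integrable random variable (r.v.) $Y$. Okolewski and Papadatos (2022)
characterized the strictly increasing EOS by means of two Hankel matrices;
see also Mallows (1973). Their condition is necessary and sufficient, so it
cannot be sharpened. We ask instead how far it remains valid when the
expectations are replaced by their unbiased estimates.

Let $X_1,\ldots,X_N$ be i.i.d.\ copies of an r.v.\ $X$. For $i\leq n\leq N$,
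let $\widehat\beta_{i:n}$ be the average of the $i$-th smallest observation
over all $\binom Nn$ subsamples of size $n$, and set
\[
R_N:=\max\{n\leq N:\ \widehat\beta_{1:n},\ldots,\widehat\beta_{n:n}
\mbox{ are EOS}\}.
\]
Equivalently, $R_N$ is the number of initial sample L-moments (Hosking, 1990)
that can be matched exactly by a distribution. How large can $R_N$ be?

If $X$ is non-degenerate and $\E|X|^s<\infty$ for some $s>0$, then, with
probability tending to one,
\[
R_N\leq(1+o(1))\sqrt{\tfrac12 N\log N}
\]
(Theorem \ref{th1}). Thus $n$ estimates need at least $(1-o(1))\,n^2/\log n$
observations to satisfy the Hankel condition. No density and no regularity of
the tails is assumed. The constant $\frac12$ is attained, along a subsequence
of sample sizes, by a bounded parent (Theorem \ref{th2}), and the moment
condition cannot be omitted (Theorem \ref{th3}).

Constraints on population L-moments were given by Hosking (1990), and the
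exact covariances of the sample L-moments by Elamir and Seheult (2004). We
know of no published result on the growth of $R_N$. The analytic tools closest
to ours come from the estimation of binomial mixtures (cf.\ Wood, 1999).
Vinayak {\it et al.}\ (2019) used a generating function to bound the Bernstein
coefficients, in degree $N$, of the $r$-th Chebyshev polynomial by
$(N+1)e^{r^2/N}$, and Lee and Kennedy (2026) describe the same instability
through Legendre and Hahn polynomials. Here we need localized and weighted
estimates, with the exact factor $e^{r^2/2N}$.

\section{The estimates as a functional on polynomials}

Let $F$ be the distribution function (d.f.) of $X$ and $Q=F^{-1}$. We write
$X_{k:N}=Q(U_k)$, where $U_1<\cdots<U_N$ are uniform order statistics, and
$D_k:=X_{k+1:N}-X_{k:N}$. The Bernstein coefficients $p_k$ of a real
polynomial $p$ of degree at most $N$ are defined by
\[
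p=\sum_{k=0}^N p_k\,b_{N,k},\qquad b_{N,k}(u):=\binom Nk u^k(1-u)^{N-k}.
\]
Let $\PP_n$ be the space of polynomials of degree at most $n$ that vanish at
$0$ and $1$. For $p\in\PP_N$ put
\begin{equation}\label{Lambda}
\Lambda(p):=\sum_{k=1}^{N-1}p_kD_k=\sum_{k=1}^N(p_{k-1}-p_k)X_{k:N}.
\end{equation}
The $k$-th coefficient of $b_{n,j}$ is
$\binom kj\binom{N-k}{n-j}/\binom Nn$, the proportion of subsamples containing
exactly $j$ of the $k$ smallest observations. Hence
$\Lambda(b_{n,j})=\widehat\beta_{j+1:n}-\widehat\beta_{j:n}$ for $0<j<n$.
If $Y$ has d.f.\ $G$, the formula of Pearson (1902) reads
\begin{equation}\label{Pearson}
\E(Y_{j+1:n}-Y_{j:n})=\int_{\R}b_{n,j}(G(x))\,dx .
\end{equation}
Since $Y$ can be shifted, the $\widehat\beta_{i:n}$ are EOS if and only if
there is a d.f.\ $G$ with finite mean such that $\Lambda(p)=\int p(G(x))\,dx$
for all $p\in\PP_n$. This property passes from $n$ to $n-1$, so it is
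equivalent to $R_N\geq n$.

We say that $\Lambda$ is {\it strictly positive on} $\PP_n$ if $\Lambda(p)>0$
for every nonzero $p\in\PP_n$ that is nonnegative on $[0,1]$. In this case the
$\widehat\beta_{i:n}$ are strictly increasing. By Theorem 3(iii) of Okolewski
and Papadatos (2022), a strictly increasing sequence of length $n\geq4$ is EOS
when its two Hankel matrices are positive definite; for $n\leq3$ there is no
condition. In our notation these matrices represent, up to a positive factor,
the quadratic forms $f\mapsto\Lambda(u(1-u)\,e f^2)$, $\deg(ef^2)\leq n-2$,
where $e\in\{1,u(1-u)\}$ for even $n$ and $e\in\{u,1-u\}$ for odd $n$.
This proves the next statement.

\begin{prop}\label{pr1}
Let $2\leq n\leq N$.

\noindent{\rm (i)} If $R_N\geq n$, then there is a d.f.\ $G$ such that
$\Lambda(p)=\int p(G(x))\,dx$ on $\PP_n$.

\noindent{\rm (ii)} If $\Lambda$ is strictly positive on $\PP_n$, then
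$R_N\geq n$.
\end{prop}

\begin{exam}
For the data $1,2,\ldots,N$ we have $\widehat\beta_{i:n}=i(N+1)/(n+1)$.
These are the EOS of a uniform law, so $R_N=N$. The bound that we shall prove
therefore depends on the randomness of the spacings.
\end{exam}

We now fix some notation. For $1\leq k\leq N$ let
\[
x_k:=\frac{k}{N+1}=\sin^2\frac{\theta_k}{2},\quad 0<\theta_k<\pi,\qquad
\sigma_k:=\sqrt{x_k(1-x_k)}.
\]
For a function $f$ on $[0,1]$, $\|f\|$ is its supremum norm and
$\widetilde f(\theta):=f(\sin^2(\theta/2))$. The map $p\mapsto\widetilde p$
takes the polynomials of degree $n$ onto the even trigonometric polynomials of
degree $n$. The letters $c,C$ denote positive constants that do not depend on
$N$, and $\tO(a)$ means $O(a\log^\gamma N)$ with an {\it absolute} exponent
$\gamma$. We write w.h.p.\ for ``with probability tending to one''. For real
$A$ and large $N$,
\[
n_A(N):=\Big\lceil\sqrt{N\big(\tfrac12\log N+A\log\log N\big)}\,\Big\rceil,
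\quad\mbox{so that}\quad e^{n_A(N)^2/2N}\sim N^{1/4}\log^{A/2}N .
\]

The following two lemmas show that the passage to Bernstein coefficients
amplifies the frequency $n$ by $e^{n^2/2N}$, and by not much more. They are
proved in the appendix.

\begin{lem}\label{le1}
Fix $\delta>0$. Let $r$ be an integer with
$\sqrt N\leq r=O(\sqrt{N\log N})$, let $\chi$ be a polynomial of degree
$O(\sqrt N/\log^2N)$ with $\|\chi\|\leq1$, and let
$\widetilde p(\theta)=\widetilde\chi(\theta)\cos r\theta$. Then, uniformly in
$r$, $\chi$ and $x_k\in[\delta,1-\delta]$,
\[
p_{k-1}-p_k=\frac{r}{N\sigma_k}\,e^{r^2/2N}
\big(\chi(x_k)\sin r\theta_k+o(1)\big).
\]
\end{lem}

\begin{lem}\label{le2}
Let $\sqrt N\leq n=O(\sqrt{N\log N})$ and $\deg p\leq n$. Put
\[
Z_k:=|p_k|+\sigma_k\sqrt N\,|p_k-p_{k-1}|,\qquad
Z(\theta):=\max\{Z_k:\ |\theta_k-\theta|\leq1/n\},
\]
an empty maximum being zero.

\noindent{\rm (i)} $Z_k=\tO(e^{n^2/2N})\,\|p\|$ for $1\leq k\leq N$.

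\noindent{\rm (ii)} If a measurable $w>0$ on $[0,1]$ satisfies
$|\log w(u)-\log w(u')|\leq1+L|u-u'|$ with $L=O(\sqrt N/\log^2N)$, then
\[
\int_0^\pi Z\,\widetilde w\,d\theta
=\tO(e^{n^2/2N})\int_0^\pi|\widetilde p\,|\,\widetilde w\,d\theta .
\]
\end{lem}

\section{A lower bound for the sample size}

\begin{theo}\label{th1}
If $X$ is non-degenerate and $\E|X|^s<\infty$ for some $s>0$, then
\[
\Pr\Big(R_N^2\geq N\big(\tfrac12\log N+9\log\log N\big)\Big)\to0,
\qquad N\to\infty .
\]
\end{theo}

\begin{proof}
Fix an integer $d>1/s$ and $\delta\in(0,1/4)$ with
$\Delta:=Q(1-2\delta)-Q(2\delta)>0$. Set
\[
n=n_9(N),\qquad m=\lfloor\sqrt N/\log^2N\rfloor,\qquad
\ell=\lfloor\sqrt N/\log N\rfloor .
\]
The index $j$ will run over the integers with
$x_{j\ell}\in[\delta,1-\delta]$.

\smallskip
{\it Test polynomials.}
Let $\Phi(t)=\big(\sin(mt/2)/(m\sin(t/2))\big)^2$ be the Fej\'er kernel
normalized by $\Phi(0)=1$. Put $\chi_*(u)=(u(1-u))^d$, and define polynomials
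$\chi^{(j)}$ of degree less than $m+2d$ by
\[
\widetilde\chi^{(j)}(\theta)=\widetilde\chi_*(\theta)
\big[\Phi(\theta-\theta_{j\ell})+\Phi(\theta+\theta_{j\ell})\big].
\]
Because $\sin\theta\leq|\sin r\theta|+|\sin(r-1)\theta|$, we can choose
$r_j\in\{n-m-2d,\ n-m-2d-1\}$ with $|\sin r_j\theta_{j\ell}|\geq c$. Define
$p^{(j)}\in\PP_n$ by
$\widetilde p^{(j)}(\theta)=\widetilde\chi^{(j)}(\theta)\cos r_j\theta$.

The angles $\theta_{j\ell}$ are at least $c\ell/N$ apart, and
$\Phi(t)\leq\min\{1,C(mt)^{-2}\}$ for $|t|\leq\pi$. Thus
$\sum_j|p^{(j)}|\leq CN(m\ell)^{-1}\chi_*$ on $[0,1]$, and
Proposition \ref{pr1}(i) gives
\begin{equation}\label{nec}
R_N\geq n\quad\Longrightarrow\quad
\sum_j|\Lambda(p^{(j)})|\leq C\,\Lambda(\chi_*)\log^3N .
\end{equation}
The coefficients of $\chi_*$ are nonnegative, so $\Lambda(\chi_*)\geq0$ and,
by (\ref{Pearson}), $\E\Lambda(\chi_*)=\int\big(F(1-F)\big)^d\,dx$. This
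number does not depend on $N$, and it is finite since
$F(x)(1-F(x))\leq C|x|^{-s}$. By Markov's inequality, it suffices to show that
the sum in (\ref{nec}) is at least $c\log^{7/2}N$ w.h.p.

For $|i-j\ell|<4\ell$ we have $|\theta_i-\theta_{j\ell}|=O(\ell/N)=o(1/n)$.
By Lemma \ref{le1}, the numbers $p^{(j)}_{i-1}-p^{(j)}_i$ therefore have one
sign throughout this range of $i$, and their moduli are at least
\[
a:=cN^{-1/4}\log^5N .
\]

{\it Anti-concentration.}
Let $I_j=[U_{(j-4)\ell},U_{(j+4)\ell}]$, and let $J_j$ be the middle half of
this interval. Denote by $\Delta_j$ the difference of the values, at the two
ends of $J_j$, of the nondecreasing function
$u\mapsto Q(\min\{\max\{u,2\delta\},1-2\delta\})$.

Fix $j$ and condition on the $U_i$ with $|i-j\ell|\geq4\ell$. This fixes
$I_j$ and $\Delta_j$; suppose that $\Delta_j>0$. The other $8\ell-1$ points,
taken in random order, are i.i.d.\ uniform on $I_j$. Condition further on
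those lying in $J_j$, and on the distances of the remaining ones from the
midpoint of $I_j$. Let $\nu$ be the number of remaining points; before this
last conditioning it is binomial with parameters $8\ell-1$ and $1/2$. Their
sides, left or right, are now $\nu$ independent fair coin tosses.

Moving one of these points from left to right decreases no order statistic. It
changes only the $X_{i:N}$ with $|i-j\ell|<4\ell$, and it increases their sum
by at least $\Delta_j$. By (\ref{Lambda}), it changes $\Lambda(p^{(j)})$ by at
least $a\Delta_j$, always in the same direction. Hence the subset of
$\{0,1\}^\nu$ on which $|\Lambda(p^{(j)})|\leq ta\Delta_j$ contains no chain
with more than $2t+1$ elements. As in Erd\H{o}s (1945), this subset is a union
of at most $2t+1$ antichains, so by Sperner's theorem it has at most
$(2t+1)\binom{\nu}{\lfloor\nu/2\rfloor}$ elements.

Take $t=\sqrt\ell/\log N$, and call $j$ {\it bad} if
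$|\Lambda(p^{(j)})|\leq ta\Delta_j$. Since $\Pr(\nu<\ell)\leq e^{-c\ell}$, we
obtain
\[
\E\big[\Delta_j\,{\bf 1}(j\mbox{ is bad})\big]\leq\frac{C}{\log N}\,\E\Delta_j .
\]
Intervals $I_j$ whose indices agree modulo $8$ have disjoint interiors, so
$\sum_j\Delta_j\leq8\Delta$. It follows that
$\sum_{j\ {\rm bad}}\Delta_j\to0$ in probability.

On the other hand, w.h.p.\ all the differences $U_{(i+1)\ell}-U_{i\ell}$ lie
between $0.9\,\ell/N$ and $1.1\,\ell/N$, as each fails to do so with
probability at most $2e^{-c\ell}$. Then
$J_j\supseteq[U_{j\ell},U_{(j+1)\ell}]$ for all $j$. The latter intervals
cover $[2\delta,1-2\delta]$ w.h.p., whence $\sum_j\Delta_j\geq\Delta$.
Consequently, w.h.p.,
\[
\sum_j|\Lambda(p^{(j)})|\geq ta\Delta/2\geq c\log^{7/2}N. \qedhere
\]
\end{proof}

\begin{rem}
Let $X$ be as in Theorem \ref{th1}. Suppose that $n\to\infty$ and that
$N=N(n)$ is such that the $\widehat\beta_{i:n}$ are EOS with probability
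bounded away from zero. Then
\[
N\geq(1-o(1))\,\frac{n^2}{\log n}.
\]
This is clear if $N\geq n^2$; otherwise insert $\log N\leq2\log n$ in the
theorem. The EOS of the empirical d.f.\ are of course subject to no such
restriction, but they are biased.
\end{rem}

\section{Distributions attaining the bound}

The proof of Theorem \ref{th1} tests only the central spacings. To attain the
bound we must prevent the extreme spacings from causing an earlier failure.
For this purpose we give $Q'$ zeros of very high order at $0$ and $1$. A
polynomial with such zeros is negligible near the endpoints; this is the
phenomenon of the incomplete polynomials of Lorentz (1977). At first, we let
the parent depend on $N$.

\begin{prop}\label{pr2}
There is an absolute constant $A>0$ with the following property. Suppose that
the sample of size $N$ comes from a parent with
\[
Q'(u)=W(u):=(u(1-u))^Ke^{v(u)},
\]
where $K=K_N\sim\sqrt N/\log^2N$ is an integer and $v=v_N\in C^2[0,1]$
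satisfies $\|v\|+\|v'\|+\|v''\|=O(K)$. Then w.h.p.\ $\Lambda$ is strictly
positive on $\PP_n$, where $n=n_{-A}(N)$.
\end{prop}

\begin{proof}
We shall construct a random function $h>0$ such that
$\Lambda(p)=(1+o(1))\int_0^1phW$, uniformly over the nonnegative $p\in\PP_n$.

Write $U_k=(Y_0+\cdots+Y_{k-1})/S$ and $S=Y_0+\cdots+Y_N$, where the $Y_k$
are independent standard exponential r.v.'s. By Bernstein's exponential
inequality and a union bound, w.h.p.
\begin{equation}\label{event}
\Big|\sum_{i\leq k<j}(Y_k-1)\Big|\leq\sqrt{j-i}\,\log^2N,
\qquad 0\leq i<j\leq N+1 .
\end{equation}
We work on this event, and the rest of the proof is deterministic. We have
\begin{equation}\label{U}
U_k=x_k+\tO(N^{-1/2}),\qquad
U_j-U_i=\frac{j-i}{N}+\tO\Big(\frac{\sqrt{j-i}}{N}\Big).
\end{equation}
Put $\eta=\log^{-6}N$ and $N'=N+2K$. Call $k$ {\it central} if
$x_k\in[\eta,1-\eta]$. On $[\eta/2,1-\eta/2]$, both $\psi:=W'/W$ and $\psi'$
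are $\tO(\sqrt N)$.

\smallskip
{\it Step 1: the expected spacings.}
We have
\begin{equation}\label{shift}
(u(1-u))^Kb_{N,k}=\rho_k\,b_{N',k+K},\qquad
\rho_k:=\binom Nk\Big/\binom{N'}{k+K}.
\end{equation}
Thus $\omega_k:=\int_0^1Wb_{N,k}=\rho_kV_k$, where
$V_k:=\int_0^1e^vb_{N',k+K}$. The function $(N'+1)b_{N',k+K}$ is the density
of a uniform order statistic with mean $x_k+O(K/N)$, so it gives mass at most
$Ce^{-cNt^2}$ to $\{|u-x_k|>t\}$. Since $\|v'\|=o(\sqrt N)$, the probability
measure $\pi_k$ with density $Wb_{N,k}/\omega_k=e^vb_{N',k+K}/V_k$ has the
same property, and
\begin{equation}\label{conc}
\pi_k(|u-x_k|>t)\leq Ce^{-cNt^2},\qquad V_k\leq Ce^{v(x_k)}/N .
\end{equation}
Next, $(u\,b_{N',l})'=(l+1)(b_{N',l}-b_{N',l+1})$. Integrating by parts and
using (\ref{conc}), we get for central $k$
\begin{equation}\label{Vratio}
\frac{V_{k+1}}{V_k}=1+\frac{1}{k+K+1}\int uv'(u)\,d\pi_k(u)
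=1+\frac{v'(x_k)}{N}+\tO(N^{-1}).
\end{equation}
Also $\rho_{k+1}/\rho_k=\big(1+\frac{K}{k+1}\big)/\big(1+\frac{K}{N-k}\big)$.
As $\psi=K/u-K/(1-u)+v'$, it follows that
\begin{equation}\label{oratio}
\log(\omega_{k+1}/\omega_k)=\psi(x_k)/N+\tO(N^{-1}).
\end{equation}

{\it Step 2: the function $h$.}
For central $k$ put $h_k:=W(U_k)/(S\omega_k)$. If $i,j$ are central and
$|j-i|\leq\sqrt N$, then (\ref{U}) and (\ref{oratio}) show that both
$\log(W(U_j)/W(U_i))$ and $\log(\omega_j/\omega_i)$ equal
$\psi(x_i)(j-i)/N+\tO(N^{-1/4})$. Hence $\log(h_j/h_i)=\tO(N^{-1/4})$.
Define $h(u):=h_k$, where $x_k$ is the central node nearest to $u$. Then
\begin{equation}\label{h}
|\log h(u)-\log h(u')|=\tO(N^{-1/4})\,\big(1+\sqrt N\,|u-u'|\big),
\qquad u,u'\in[0,1].
\end{equation}
For $k=\lfloor N/2\rfloor$ the logarithms of $W(U_k)$, $S$ and $\omega_k$ are
all $O(K)$. So $\|\log h\|=O(K)$ by (\ref{h}). The weight $w:=he^v$ therefore
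has $\|\log w\|=O(K)$, and it satisfies the hypothesis of
Lemma \ref{le2}(ii).

Let $\mu_k:=\int_0^1hWb_{N,k}=\omega_k\int h\,d\pi_k$. For central $k$,
(\ref{conc}) and (\ref{h}) give $\mu_k=h_k\omega_k(1+\tO(N^{-1/4}))$, while
$D_k=\int_{U_k}^{U_{k+1}}W=h_k\omega_kY_k(1+\tO(N^{-1/2}))$. Thus
\begin{equation}\label{diff}
D_k-\mu_k=h_k\omega_k\big(Y_k-1+\tO(N^{-1/4})\big).
\end{equation}
Now let $p\in\PP_n$ be nonzero and nonnegative on $[0,1]$. Put
$P:=(u(1-u))^Kp$ and $I:=\int_0^1phW=\int_0^1Pw>0$. Then
\begin{equation}\label{error}
\Lambda(p)-I=\sum_{k=1}^{N-1}(D_k-\mu_k)p_k .
\end{equation}

{\it Step 3: the non-central terms.}
Markov's inequality for the derivative of a polynomial gives
$\|P\|\leq Cn^2\int_0^1P\leq C^KI$. Let $\tau=(K/n)^2$, which is of order
$\log^{-5}N$. On $[\tau,1-\tau]$ we have $p\leq(2/\tau)^K\|P\|$. By the
extremal property of the Chebyshev polynomial $T_n$, passing from this
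interval to $[0,1]$ costs at most the factor $T_n(1/(1-2\tau))\leq C^K$.
Therefore
\begin{equation}\label{psup}
\|p\|\leq(C\log^5N)^KI,
\end{equation}
and $|p_k|\leq N\|p\|$ by Lemma \ref{le2}(i).

If $k$ is not central, then $[U_k,U_{k+1}]$ lies within $2\eta$ of $0$ or $1$,
so $D_k\leq(C\eta)^K$. Moreover,
$\rho_k\leq\big((\min\{k,N-k\}+K)/N\big)^K\leq(2\eta)^K$, so
$\mu_k\leq(C\eta)^K$. These $k$ contribute at most $N^2(C/\log N)^KI=o(I)$ to
(\ref{error}). In the same way, (\ref{psup}) gives $Pw=o(I)$ outside
$[\eta,1-\eta]$. Since $d\theta=du/\sqrt{u(1-u)}$, we conclude that
\begin{equation}\label{angle}
\int_0^\pi\widetilde P\,\widetilde w\,d\theta=\tO(I).
\end{equation}

{\it Step 4: the central terms.}
Let $P_l$ be the Bernstein coefficients of $P$ in degree $N'$. Let $Z_l$ and
$Z(\theta)$ be the quantities of Lemma \ref{le2} for $P$, with $N'$ and
$n':=n+2K$ in place of $N$ and $n$. By (\ref{shift}),
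$q_k:=\omega_kp_k=V_kP_{k+K}$.

Split the central indices into blocks $B$ of between $\ell$ and $2\ell$
consecutive integers, where now $\ell=\lfloor\sqrt N/\log^4N\rfloor$. Let $i$
be the first index of $B$. By (\ref{h}), we may replace $h_k$ by $h_i$ in
(\ref{diff}) for $k\in B$. Summation by parts and (\ref{event}) then give
\begin{align*}
\Big|\sum_{k\in B}(D_k-\mu_k)p_k\Big|
&=\tO(N^{1/4})\,h_i\Big(\max_{k\in B}|q_k|
+\sqrt N\max_{k\in B\setminus\{i\}}|q_k-q_{k-1}|\Big)\\
&=\tO(N^{-3/4})\,w(x_i)\max_{k\in B}Z_{k+K},
\end{align*}
where the second line uses (\ref{conc}) and (\ref{Vratio}).

The angles of the nodes $(k+K)/(N'+1)$, $k\in B$, span an interval $\Theta_B$.
Its length is at least $c\ell/N$ and at most $C\ell/(N\sqrt\eta)\leq1/n'$.
For $\theta\in\Theta_B$ we therefore have
$\max_{k\in B}Z_{k+K}\leq Z(\theta)$. Also
$w(x_i)\leq C\widetilde w(\theta)$, because
$\sin^2(\theta/2)=x_i+O(K/N)$. The intervals $\Theta_B$ are disjoint.
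Averaging over $\Theta_B$ and summing over $B$, we find from
Lemma \ref{le2}(ii) and (\ref{angle}) that
\[
\Big|\sum_{k\ {\rm central}}(D_k-\mu_k)p_k\Big|
=\tO(N^{-1/4})\int_0^\pi Z\,\widetilde w\,d\theta
=\tO\big(N^{-1/4}e^{n'^2/2N'}\big)\,I .
\]
Since $nK/N\to0$, we have $e^{n'^2/2N'}\leq CN^{1/4}\log^{-A/2}N$. The
exponent hidden in $\tO$ is absolute, so the last display is $o(I)$ for a
sufficiently large absolute $A$. Hence $\Lambda(p)=(1+o(1))I>0$, uniformly in
$p$.
\end{proof}

We can now pass to a single parent.

\begin{theo}\label{th2}
Let $A$ be as in Proposition {\rm\ref{pr2}}.

\noindent{\rm (i)} There is an r.v.\ $X$ with values in a bounded open
interval, and with a positive $C^\infty$ density on that interval, such that
\begin{equation}\label{sharp}
\limsup_{N\to\infty}\,
\Pr\Big(R_N^2\geq N\big(\tfrac12\log N-A\log\log N\big)\Big)=1 .
\end{equation}

\noindent{\rm (ii)} Relation {\rm(\ref{sharp})} holds on a dense $G_\delta$
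subset of the laws on $[0,1]$, in the topology of weak convergence.
\end{theo}

\begin{proof}
For large $N$, let $\mathcal S_N\subseteq\R^N$ be the set of samples for which
$\Lambda$ is strictly positive on $\PP_n$, $n=n_{-A}(N)$. By
Proposition \ref{pr1}(ii), it is enough to prove (\ref{sharp}) for these
events.

For $0<\delta<1/2$ choose $H_\delta\in C^\infty[0,1]$ with
$0<H_\delta\leq1$ on $(0,1)$, $H_\delta=1$ on $[\delta,1-\delta]$, and
$H_\delta(u)=u(1-u)$ near $0$ and $1$. Call $W$ {\it admissible} if
$W=(u(1-u))^{k}e^{v}$ for an integer $k\geq0$ and some $v\in C^\infty[0,1]$.
For fixed $\delta$ and fixed admissible $W$, the functions
\[
W^{\delta,N}:=W\,H_\delta^{\lfloor\sqrt N/\log^2N\rfloor}
\]
are admissible, and they satisfy the hypothesis of Proposition \ref{pr2} as
$N\to\infty$.

(i) Start with $W_0=1$ and $\delta_1=1/4$. Given $W_{j-1}$ and $\delta_j$,
choose $N_j\geq j$ so large that $\Pr(\mathcal S_{N_j})\geq1-1/j$ when $Q'$
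equals $W_j:=W_{j-1}^{\delta_j,N_j}$. Then set
$\delta_{j+1}=\min\{\delta_j,1/(jN_j)\}$. The limit $W=\lim W_j$ coincides
with $W_j$ on $[\delta_{j+1},1-\delta_{j+1}]$. So it is smooth on $(0,1)$, and
$0<W\leq1$ there. Take $Q(u)=\int_0^uW$. A uniform sample of size $N_j$ lies
in $[\delta_{j+1},1-\delta_{j+1}]$ with probability at least $1-2/j$, and then
$W$ and $W_j$ produce the same spacings. For this parent, therefore,
$\Pr(\mathcal S_{N_j})\geq1-3/j$.

(ii) The nonnegative $p\in\PP_n$ with $\|p\|=1$ form a compact set, so
$\mathcal S_N$ is open. Its probability is thus a lower semicontinuous
function of the parent law. Hence the set $\mathcal G_j$ of laws with
$\Pr(\mathcal S_N)>1-1/j$ for some $N\geq j$ is open. The laws on $[0,1]$ with
$Q\in C^\infty[0,1]$ and $Q'>0$ are dense. Replacing such a $Q'=W$ by
$W^{\delta,N}$, with $Q(1/2)$ kept fixed, shrinks the range of $Q$ and leaves
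$Q$ unchanged on $[\delta,1-\delta]$. The new law lies in $\mathcal G_j$ for
large $N$. As $\delta$ is arbitrary, $\mathcal G_j$ is dense, and Baire's
theorem applies to $\bigcap_j\mathcal G_j$.
\end{proof}

\begin{rem}
For these parents, and for infinitely many $n$, a sample of size
$(1+o(1))\,n^2/\log n$ makes the $n$ estimates EOS w.h.p. The proof of
Proposition \ref{pr2} explains the constant. An average of about $\sqrt N$
consecutive spacings has a relative error of about $N^{-1/4}$, and this error
is multiplied by $e^{n^2/2N}$. Whether one parent can attain the constant
$\frac12$ along the full sequence of sample sizes is left open.
\end{rem}

Finally, some restriction on the tails is necessary in Theorem \ref{th1}.

\begin{theo}\label{th3}
For every sequence of integers $n_N$ with $2\leq n_N\leq N$ and $n_N=o(N)$,
there is a continuous parent for which $\Pr(R_N\geq n_N)\to1$.
\end{theo}

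\begin{proof}
Write $n=n_N$. Consider first data $X_{k:N}=-t_k$ such that $t_k\geq e$ for
all $k$ and $t_k\geq t_{k+1}^B$ for $k<n$, where $B\geq2$. For $0<j<n$ put
$s_j:=\Lambda(u^j(1-u)^{n-j})$. The Bernstein coefficients of this polynomial
lie in $[0,1]$, vanish for $k<j$, and equal $1/\binom Nj$ for $k=j$. Hence
$2^{-N-1}t_j\leq s_j\leq t_j$. If $B=B_N$ is large enough, it follows that
$s_j\geq1$ for $j<n$ and $s_j\geq N^2s_{j+1}^2$ for $j<n-1$.

Form the largest Hankel matrices $(s_{i+j+1})_{i,j\geq0}$ and
$(s_{i+j+2})_{i,j\geq0}$ that involve only $s_1,\ldots,s_{n-1}$. After scaling
to unit diagonal, their off-diagonal entries are at most $1/N$. So both are
positive definite. With $z=u/(1-u)$, every nonnegative $p\in\PP_n$ equals
$(1-u)^nzf(z)$, where $\deg f\leq n-2$ and $f\geq0$ on $[0,\infty)$. Such an
$f$ is a sum of terms $g^2$ and $zg^2$ of degree at most $n-2$; see
Schm\"udgen (2017), Chapter 3. Since $\Lambda((1-u)^nz^j)=s_j$, the functional
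$\Lambda$ is strictly positive on $\PP_n$.

It remains to produce such data. Let $\varepsilon_N=\sqrt{n_N/N}$ and
\[
\lambda(u)=1+\max\{N^3\log B_N:\ \varepsilon_N\geq u\},\qquad
Q(u)=-\exp\exp\int_u^1\lambda ,
\]
an empty maximum being zero. As $\varepsilon_N\to0$, the nonincreasing
function $\lambda$ is finite on $(0,1)$. W.h.p., $U_n\leq\varepsilon_N$ and
all uniform spacings exceed $N^{-3}$. Then
$\log\log t_k-\log\log t_{k+1}\geq\log B_N$ for $k<n$, as required.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{le1} and \ref{le2}}

{\bf An integral formula.}
Fix $1\leq k\leq N$, and write $x=x_k$, $\sigma=\sigma_k$. For $|\varphi|<\pi$
let $z=1-x+xe^{i\varphi}$ and $u=xe^{i\varphi}/z$. Then
$z^Np(u)=\sum_jp_jb_{N,j}(x)e^{ij\varphi}$. Since
$b_{N,k-1}(x)=b_{N,k}(x)$, Fourier inversion gives
\begin{equation}\label{contour}
p_k=\int_{-\pi}^\pi p(u)\,\kappa\,d\varphi,\qquad
p_{k-1}-p_k=\int_{-\pi}^\pi p(u)(e^{i\varphi}-1)\,\kappa\,d\varphi,\qquad
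\kappa:=\frac{z^Ne^{-ik\varphi}}{2\pi b_{N,k}(x)} .
\end{equation}
We have $u=\sin^2(\zeta/2)$, and so $p(u)=\widetilde p(\zeta)$, where
\[
e^{i\zeta}=\frac{\sqrt{1-x}+i\sqrt x\,e^{i\varphi/2}}
{\sqrt{1-x}-i\sqrt x\,e^{i\varphi/2}} .
\]
Put $\xi=2\sigma\sin(\varphi/2)$ and $y={\rm Im}\,\zeta$. The numerator and
the denominator have squared moduli $1-\xi$ and $1+\xi$, and their product is
$z$. Hence $\tanh y=\xi$ and $|z|=1/\cosh y$. Furthermore, ${\rm Re}\,\zeta$
is the argument of $\cos\theta_k+i\sin\theta_k\cos(\varphi/2)$. This point is
within $|\xi|$ of $e^{i\theta_k}$, so
$|{\rm Re}\,\zeta-\theta_k|\leq\arcsin|\xi|$. Finally, $b_{N,k}(x)$ is the
largest probability of a binomial law with variance $N\sigma^2\geq1/4$, so it
is at least $c/(\sigma\sqrt N)$. Altogether,
\begin{equation}\label{geom}
|{\rm Re}\,\zeta-\theta_k|\leq|y|,\qquad\sigma|\varphi|\leq2|y|,\qquad
|\kappa|\leq C\sigma\sqrt N\cosh^{-N}y .
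\end{equation}
We shall also use the classical bound
$|\widetilde p(\zeta)|\leq e^{|y|\deg p}\|p\|$, and the inequality
$\log\cosh y\geq c\min\{|y|,y^2\}$.

\begin{proof}[Proof of Lemma \ref{le1}]
By these bounds, the range $|\varphi|>N^{-1/2}\log N$ contributes
$O(e^{-c\log^2N})$ to (\ref{contour}). On the remaining range,
$\zeta=\theta_k+i\sigma\varphi+O(\varphi^2)$, so that
$r\zeta=r\theta_k+ir\sigma\varphi+o(1)$. There we also have
$|\zeta-\theta_k|\deg\chi\to0$, and Bernstein's inequality for trigonometric
polynomials gives $\widetilde\chi(\zeta)=\chi(x)+o(1)$. Moreover,
$e^{i\varphi}-1=i\varphi(1+o(1))$. By Taylor's and Stirling's formulas,
$\kappa$ is $1+o(1)$ times the density of a centered normal r.v.\ $\Gamma$
with variance $1/(N\sigma^2)$. Therefore
\[
p_{k-1}-p_k=\chi(x)\,\E\big[i\Gamma\cos(r\theta_k+ir\sigma\Gamma)\big]
+o\big(\E[\,|\Gamma|\cosh r\sigma\Gamma\,]\big).
\]
By symmetry, the first expectation is
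$\sin r\theta_k\,\E[\Gamma\sinh r\sigma\Gamma]$, and
\[
\E[\Gamma\sinh r\sigma\Gamma]=\frac{r}{N\sigma}\,e^{r^2/2N}.
\]
The second expectation exceeds this last quantity by at most
$\E|\Gamma|\leq r/(N\sigma)$, because $r\geq\sqrt N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le2}]
Let $M(\theta,t)$ be the maximum of $|\widetilde p\,|$ on the square
$|{\rm Re}\,\zeta-\theta|\leq t$, $|{\rm Im}\,\zeta|\leq t$. In
(\ref{contour}), use (\ref{geom}) and
$\cosh^{-N}y\leq\int_{|y|}^\infty Nt\cosh^{-N}t\,dt$, and interchange the
integrals. Since $|y|\leq t$ implies $|\varphi|\leq2t/\sigma$, we get
\begin{equation}\label{Zk}
Z_k\leq C\sqrt N\int_0^\infty(1+\sqrt N\,t)^3\,M(\theta_k,t)\cosh^{-N}t\,dt .
\end{equation}
For $0\leq\alpha=O(\sqrt{N\log N})$ we have
\begin{equation}\label{Laplace}
\sqrt N\int_0^\infty(1+\sqrt N\,t)^5e^{\alpha t}\cosh^{-N}t\,dt
=\tO(e^{\alpha^2/2N}).
\end{equation}
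Indeed, $N\log\cosh t=Nt^2/2+o(1)$ for $t\leq N^{-1/2}\log N$, and the rest of
the integral is $O(e^{-c\log^2N})$. As $M(\theta,t)\leq e^{nt}\|p\|$, this
proves (i).

For (ii), let $y>0$, and let $\Pi_y$ be the Poisson kernel of the unit disc at
radius $e^{-y}$, normalized to have integral one. Since
$e^{in\zeta}\widetilde p(\zeta)$ is a polynomial in $e^{i\zeta}$,
subharmonicity gives
\[
\log|\widetilde p(\theta+iy)|\leq ny+(\Pi_y*\log|\widetilde p\,|)(\theta).
\]
Also $\int_{-\pi}^\pi|s|\,\Pi_y(s)\,ds\leq Cy\log(e+1/y)\leq C(y+1/N)\log N$,
so the hypothesis on $w$ gives
\[
\log\widetilde w(\theta)\leq C+CLy\log N+(\Pi_y*\log\widetilde w)(\theta).
\]
Add the two inequalities, exponentiate, apply Jensen's inequality and integrate
over a period. With
$\mathcal I:=\int_{-\pi}^\pi|\widetilde p\,|\,\widetilde w\,d\theta$, the
result is
\[
\int_{-\pi}^\pi|\widetilde p(\theta+iy)|\,\widetilde w(\theta)\,d\theta
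\leq Ce^{(n+CL\log N)|y|}\,\mathcal I .
\]
By conjugation this holds for $y<0$ as well. The mean value inequality on
discs of radius $1/n$ gives
\[
M(\theta,t+1/n)\leq n^2\iint_{|s|,|y|\leq t+2/n}
|\widetilde p(\theta+s+iy)|\,ds\,dy ,
\]
and $\widetilde w(\theta)\leq e^{1+L|s|}\,\widetilde w(\theta+s)$. Hence
\[
\int_{-\pi}^\pi M(\theta,t+1/n)\,\widetilde w(\theta)\,d\theta
\leq C(1+nt)^2e^{\alpha t}\,\mathcal I,\qquad\alpha:=n+CL\log N .
\]
By (\ref{Zk}), $Z(\theta)$ is bounded by the same integral as $Z_k$, with
$M(\theta,t+1/n)$ in place of $M(\theta_k,t)$. So (\ref{Laplace}) yields
$\int_0^\pi Z\widetilde w\,d\theta=\tO(e^{\alpha^2/2N})\,\mathcal I$. Since
$\alpha-n=O(\sqrt N/\log N)$, we have $\alpha^2/2N=n^2/2N+o(1)$, and (ii)
follows.
\end{proof}

\end{document}
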